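\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\bigO{\mathcal{O}}
\newcommand\ts{\theta^{\star}}
\newcommand\os{\omega^{\star}}
\newcommand\G{\mathcal{G}}
\newcommand\B{\mathcal{B}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\vol}{vol}

\title{Thompson Sampling with a Continuous Prior Can Have\\ Linear Regret in Episodic Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling has $\tilde\bigO(\sqrt T)$ Bayesian regret in episodic restless bandits. Jung and Tewari (2019) asked whether this guarantee carries over to a fixed system when the prior is continuous. We show that it does not, and that the algorithm can fail to learn at all. There is a fixed system with fourteen two-state arms and episodes of length five on which exact Thompson sampling with the uniform prior converges to a suboptimal policy with probability at least $0.99$. On this system the regret is linear for every prior whose density is bounded above and below, and for every constant inflation of the posterior. Two positive results delimit the failure. With any such prior, the regret is polylogarithmic at every system outside an algebraic hypersurface. Moreover, there is a continuous prior, independent of the horizon and arbitrarily close to uniform in total variation, whose regret is polylogarithmic at every system.
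\end{abstract}

\section{Introduction}
In a \textit{restless bandit} \citep{whittle}, every arm is a Markov chain that keeps moving whether or not it is pulled. We study the version in which the learner sees only the arms that it pulls and does not know their transition probabilities. Good policies then depend on the history, and each policy reveals only some functions of the unknown parameters.

\textit{Thompson sampling} \citep{thompson} is attractive here because it needs only a posterior sampler and a planner. \citet{jt} bound its Bayesian regret by $\tilde\bigO(\sqrt T)$ in the episodic case. Bayesian bounds have since been proved without episodes \citep{jat} and with hidden states \citep{jiang}, and posterior sampling is now known to attain the minimax Bayesian rate in tabular reinforcement learning \citep{goo}. All of these results average over the prior. For a fixed restless bandit, sublinear regret is known for algorithms based on confidence bounds \citep{ortner,wang}. \citet{jt} obtain it for Thompson sampling when the prior has an atom at the truth, and they pose the case of a continuous prior as an open problem.

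There were reasons to expect a positive answer. With independent Bernoulli arms, the uniform prior gives logarithmic regret on every instance \citep{ag,kkm}. For general structured problems, \citet{gmm} prove a logarithmic bound for finitely supported priors and suggest that the restriction is technical. \citet{gm} allow continuous priors, but they \textit{assume} that the posterior probability of the optimal policy stays bounded away from zero on typical data. The negative results that we know of concern improper priors \citep{honda}, approximate inference \citep{phan}, misspecified models \citep{dai}, or long transients whose length depends on the dimension or on the prior mass of the truth \citep{liuli,hamidi,zhang}.

This paper answers the question of \citet{jt} in the negative, within their model. Theorem~\ref{thm:main} gives a fixed system, in the interior of the parameter space, on which Thompson sampling has linear regret as $T\to\infty$. The posterior and the planner are exact, the model is correctly specified, and the prior may be uniform. To our knowledge, no such example was known for the uniform prior in any standard finite-dimensional bandit or reinforcement learning model. We then identify a doubling condition on the prior that prevents the failure. It yields polylogarithmic regret off a hypersurface for all priors comparable to the uniform one (Theorem~\ref{thm:generic}), and at every system for a slightly modified prior (Theorem~\ref{thm:repair}).

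The failure comes from a known feature of Bayesian inference. Among parameters that explain the data equally well, the posterior prefers those with the most well-fitting volume around them, and near a singularity this preference grows polynomially with the sample size \citep{watanabe,rousseau}. Thompson sampling tests an apparently inferior policy only logarithmically often. We show that the preference can outgrow the evidence from these tests forever. The outcome resembles the incomplete learning of certainty-equivalent control \citep{borkar}, which posterior sampling is meant to avoid.

\section{Problem setting}
We use the model of \citet{jt}. There are $K$ independent arms with states in $\{0,1\}$. In every round the learner pulls exactly $N$ of them, observes their states, and receives the sum of these states. We call state $1$ a \textit{success}. The system restarts after every $L$ rounds, and $T=mL$.

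An arm is described by $\vartheta=(\rho,a_0,a_1,b_0,b_1)\in[0,1]^5$. It starts in state $1$ with probability $\rho$. From state $s$ it moves to state $1$ with probability $a_s$ if it is pulled and $b_s$ if it rests. Thus one round of rest changes its success probability by the map
\[
f(x)=b_0+\lambda x,\qquad \lambda=b_1-b_0 .
\]
A system is a point $\theta=(\theta_1,\dots,\theta_K)$ of $\Theta=[0,1]^{5K}$.

A pull has \textit{type} $\phi=(k,r,j)$ if it is a pull of arm $k$, the last outcome of this arm in the episode was $r\in\{\emptyset,0,1\}$, and the arm has since rested for $j\in\{0,\dots,L-1\}$ rounds. Here $r=\emptyset$ means that this is the first pull, made in round $j+1$. We omit $k$ when the arm is clear. Given the past, the pulls of a round succeed independently, with probabilities
\[
\omega_\phi(\theta)=f^j(x_r),\qquad x_\emptyset=\rho,\quad x_0=a_0,\quad x_1=a_1 .
\]
For a fixed $q\in(0,1)$, put $y_r=x_r-q$ and $z=f(q)-q$. The change of variables from $\vartheta$ to $(\lambda,y_\emptyset,y_0,y_1,z)$ preserves volume, and
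\begin{equation}\label{eq:coord}
\omega_{(r,j)}-q=\lambda^jy_r+s_j(\lambda)z,\qquad s_j(\lambda)=\textstyle\sum_{i=0}^{j-1}\lambda^i .
\end{equation}

\subsection{Frequentist regret and competitor policy}
Let $\Pi$ be the finite set of deterministic policies for one episode. Two policies are identified if they agree on every history that they can generate. Write $V^\theta_\pi$ for the expected reward of $\pi$ in one episode, and let $\mu(\theta)$ be any measurable choice of a maximizer. The true system $\ts$ is fixed, and the competitor is its optimal policy. If $\pi_l$ is played in episode $l$, the regret is
\[
R(T;\ts)=\E_{\ts}\sum_{l=1}^m\big(V^{\ts}_{\mu(\ts)}-V^{\ts}_{\pi_l}\big).
\]

\begin{definition}
A prior is flat if it has a density on $\Theta$ that lies between two positive constants.
\end{definition}
The uniform prior is flat, as is every prior with a positive continuous density on $\Theta$. A flat prior may correlate the arms.

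\section{Algorithm}
\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input} prior $Q$, exponent $\beta\in(0,1]$
\FOR{episodes $l=1,2,\dots$}
\STATE Sample $\theta$ from the posterior \eqref{eq:post} based on all earlier episodes
\STATE Run $\pi_l=\mu(\theta)$ for $L$ rounds and record the type and outcome of every pull
\ENDFOR
\end{algorithmic}
\caption{Thompson sampling}\label{alg}
\end{algorithm}

After $l$ episodes, let $n_\phi$ be the number of pulls of type $\phi$ and $\hat\omega_\phi$ their empirical mean. Let $\kl$ be the Bernoulli relative entropy. Algorithm~\ref{alg} samples from the distribution proportional to
\begin{equation}\label{eq:post}
\exp\Big(-\beta\sum_\phi n_\phi\kl\big(\hat\omega_\phi,\omega_\phi(\theta)\big)\Big)\,Q(d\theta).
\end{equation}
For $\beta=1$ this is the exact posterior, and the algorithm is that of \citet{jt}. Taking $\beta<1$ inflates the posterior, which is a common remedy for under-exploration \citep{hamidi,jaiswal}.

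A product prior has a product posterior. If two priors are within constant factors of each other, then so are their posteriors, for all data. Up to constant factors, we may therefore compute posterior probabilities for a flat prior one arm at a time, using the uniform prior.

\section{Regret bounds}
We start with three lemmas that serve both the lower and the upper bounds. Write $\os_\phi=\omega_\phi(\ts)$. Let $\nu_\pi(\phi)$ be the expected number of pulls of type $\phi$ in one episode of $\pi$ under $\ts$. After $l$ episodes, let $M_\pi$ be the number of times that $\pi$ has been played, and set
\[
\bar n_\phi=\sum_\pi M_\pi\nu_\pi(\phi),\qquad \Lambda_l=\sum_\phi n_\phi\kl(\hat\omega_\phi,\os_\phi).
\]
Throughout, $l\ge3$. Let $\G_l$ be the event that $\max_{s\le l}\Lambda_s\le\sqrt{\log l}$ and that
\begin{equation}\label{eq:counts}
\tfrac12\bar n_\phi-3L\log l\le n_\phi\le 2\bar n_\phi+3L\log l\quad\text{for all }\phi .
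\end{equation}

\begin{lemma}{\bf(Typical data)}\label{lem:data}
There is $C=C(K,L)$ such that, for every algorithm and every $\ts$, \eqref{eq:counts} fails with probability at most $Cl^{-3}$, and
\begin{equation}\label{eq:tail}
\prob\big(\max\nolimits_{s\le l}\Lambda_s\ge x\big)\le C(\log l)^Ce^{-x}\qquad\text{for }0\le x\le\log l .
\end{equation}
Hence $\prob(\bigcap_{l\ge l_0}\G_l)\to1$ as $l_0\to\infty$, uniformly over algorithms and systems.
\end{lemma}
\begin{proof}
A variable $X\in[0,L]$ satisfies $\E e^{X/L}\le e^{2\E X/L}$ and $\E e^{-X/L}\le e^{-\E X/(2L)}$. Applying these conditionally in each episode and using Markov's inequality proves the first claim.

For the second, draw the successive outcomes of each type in advance, as independent Bernoulli sequences. Let $Y_\phi$ be the maximum over $n\le Ll$ of $n\kl(\bar X_n,\os_\phi)$, where $\bar X_n$ is the mean of the first $n$ outcomes of type $\phi$. Theorem~1 of \citet{garivier} states that $\prob(Y_\phi\ge x)\le2e\lceil x\log(Ll)\rceil e^{-x}$ for $x>0$. Integrating gives $\E[e^{Y_\phi}\wedge l]=\bigO(\log^3l)$. The $Y_\phi$ are independent, and $e^{\max_s\Lambda_s}\wedge l\le\prod_\phi(e^{Y_\phi}\wedge l)$, so Markov's inequality gives \eqref{eq:tail}. For the last claim, sum \eqref{eq:tail} over $l=2^{i+1}$ with $x=\sqrt{\log 2^i}$.
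\end{proof}

It is convenient to measure errors by $\psi_\phi=\arcsin\sqrt{\omega_\phi}$. For $\omega=\sin^2\psi$ and $\omega'=\sin^2\psi'$, with $d=|\psi-\psi'|$, we have
\begin{equation}\label{eq:angle}
\kl(\omega,\omega')\ge-2\log\cos d\ge d^2,\qquad |\omega-\omega'|\le d\cdot\min\big\{1,\ 2\sqrt{\omega(1-\omega)}+d\big\}.
\end{equation}
The first bound follows from Jensen's inequality, and the second from $\omega-\omega'=\sin(\psi-\psi')\sin(\psi+\psi')$. We call $\theta$ \textit{accurate} after $l$ episodes if
\[
|\psi_\phi(\theta)-\psi_\phi(\ts)|\le4\sqrt{\log l/(\beta n_\phi)}\quad\text{whenever }n_\phi>0 .
\]

\begin{lemma}{\bf(Posterior accuracy)}\label{lem:acc}
Suppose $Q$ is within constant factors of a product prior whose factors have densities bounded away from zero. If $\Lambda_l\le\log l$, then the next sample is inaccurate with probability at most $Cl^{-3}$. The constant is uniform over $\ts$ in any compact subset of the interior of $\Theta$.
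\end{lemma}
\begin{proof}
Consider one arm. Within distance $c/l$ of its true parameter, its log-likelihood changes by $\bigO(1)$. The normalizing constant of its factor in \eqref{eq:post} is thus at least $c'l^{-5}e^{-\Lambda_l}\ge c'l^{-6}$. By \eqref{eq:angle}, each empirical angle is within $\sqrt{\log l/n_\phi}$ of the true one. At an inaccurate parameter, some angle therefore differs from the empirical one by more than $3\sqrt{\log l/(\beta n_\phi)}$, and the exponential in \eqref{eq:post} is at most $l^{-9}$.
\end{proof}

\begin{lemma}{\bf(Values of tested policies)}\label{lem:value}
For every $g>0$ there is $B$ with the following property. If \eqref{eq:counts} holds, $\theta$ is accurate and $M_\pi\ge B\log l/\beta$, then $|V^\theta_\pi-V^{\ts}_\pi|<g/2$. The constant $B$ does not depend on $Q$ or $\beta$, and is uniform over $\ts$ in any compact subset of the interior.
\end{lemma}
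\begin{proof}
Couple the episodes under $\theta$ and $\ts$ until their first disagreement. This gives $|V^\theta_\pi-V^{\ts}_\pi|\le NL\sum_\phi\nu_\pi(\phi)|\omega_\phi(\theta)-\os_\phi|$. For large $B$, \eqref{eq:counts} implies $n_\phi\ge\nu_\pi(\phi)B\log l/(4\beta)$. The difference is then at most $8NL\sum_\phi\sqrt{\nu_\pi(\phi)/B}$.
\end{proof}

Our main result follows. Appendix~\ref{app:main} contains its full proof.

\begin{theorem}{\bf(Linear regret on a fixed system)}\label{thm:main}
Let $K=14$, $N=7$ and $L=5$. There are distinct policies $\pi^+,\pi^-$ and systems $\theta^\delta\in(0,1)^{70}$, $0<\delta\le\delta_0$, such that $\pi^+$ is the unique optimal policy of each $\theta^\delta$. Let $\mathcal F$ be the event that, as $m\to\infty$, Algorithm~\ref{alg} plays $\pi^-$ in all but $\bigO(\log m)$ of the first $m$ episodes.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\delta\le\delta_0$, every flat prior and every $\beta\in(0,1]$, we have $\prob_{\theta^\delta}(\mathcal F)>0$ and
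\[
\liminf_{T\to\infty}R(T;\theta^\delta)/T>0 .
\]
\item For every flat prior and $\beta=1$, we have $\prob_{\theta^\delta}(\mathcal F)\to1$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (a), one system defeats all flat priors and all exponents, and it does not depend on $T$. Part (a) also holds if the algorithm draws up to $l^{1/20}$ samples in episode $l$ and plays the optimal policy of any one of them, for example the most optimistic one.
\end{remark}

\begin{proof}[Proof Sketch]
Five arms have strong passive memory, $\lambda=0.9$, and start at the fixed point $q$ of $f$. Under $\pi^-$ they are first pulled in round $3$, $4$ or $5$, and they are never pulled again after being dropped. The learner sees the same mean $q$ at all three starting times. By \eqref{eq:coord} there are two explanations: the arm starts at its fixed point, or it has no passive memory. After $l$ episodes, the first requires $|y_\emptyset|\lesssim l^{-1/2}$, while the second requires only $|\lambda|\lesssim l^{-1/4}$. The posterior odds of the true explanation are therefore about $l^{-1/4}$ for each arm.

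The policy $\pi^+$ sometimes rests one of these arms and then returns to it, which profits from its memory. We arrange that $\pi^+$ is better than $\pi^-$ only if \textit{all five} arms have memory. This has posterior probability about $l^{-5/4}$, which is summable.

The algorithm still plays $\pi^+$ and other policies because of its remaining uncertainty, and these episodes do carry evidence about $\lambda$. We show by induction that there are only $\bigO(\log l)$ of them, and that they raise the odds for each arm by a factor of at most $l^{1/100+o(1)}$.
\end{proof}

In this example, loosening one constraint by a constant factor admits polynomially more prior mass. We next show that the regret is small whenever this cannot happen. Fix an arm with true parameter $\vartheta^\star$. Given a radius $\epsilon_\phi>0$ for each of its $3L$ types, let
\[
\B(\epsilon)=\{\vartheta\in[0,1]^5:\ |\psi_\phi(\vartheta)-\psi_\phi(\vartheta^\star)|\le\epsilon_\phi\text{ for all }\phi\}.
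\]

\begin{definition}
A distribution $Q_k$ on $[0,1]^5$ is doubling at $\vartheta^\star$ if there is $C$ such that, for all $\epsilon\in(0,1]^{3L}$ and $\tau\ge1$,
\[
Q_k(\B(\tau\epsilon))\le C\big(\tau\log(e/\min\nolimits_\phi\epsilon_\phi)\big)^C\,Q_k(\B(\epsilon)).
\]
\end{definition}
This is a version of the prior mass ratio conditions used for posterior contraction \citep{ggv}. The radii are allowed to differ because the learner samples different types at very different rates.

\begin{lemma}{\bf(Doubling criterion)}\label{lem:criterion}
Let $\beta=1$. Suppose $Q$ is within constant factors of $Q_1\times\dots\times Q_K$, where each $Q_k$ has a density bounded away from zero and is doubling at $\ts_k$. Then there are constants $C$ and $B$, depending on $\ts$ and $Q$, such that
\begin{equation}\label{eq:good}
R(T;\ts)=\bigO\big((\log T)^C\big),
\end{equation}
and almost surely every suboptimal policy is played at most $B\log m+\bigO(1)$ times in the first $m$ episodes.
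\end{lemma}

This lemma and the next two theorems are proved in Appendix~\ref{app:upper}, which does not use Theorem~\ref{thm:main}.

\begin{theorem}{\bf(Polylogarithmic regret on generic systems)}\label{thm:generic}
For each $L$ there is a nonzero polynomial $P_L$ in five variables with the following property. If $P_L(\ts_k)\ne0$ for every arm $k$, then the conclusions of Lemma~\ref{lem:criterion} hold for exact Thompson sampling with every flat prior.
\end{theorem}

\begin{theorem}{\bf(A continuous prior for all systems)}\label{thm:repair}
For each $L$ and $\zeta\in(0,1)$ there is a distribution $Q^\circ$ on $[0,1]^5$ that has a density and is within total variation distance $\zeta$ of the uniform distribution, with the following property. For all $K$, $N$ and $\ts\in\Theta$, the conclusions of Lemma~\ref{lem:criterion} hold for exact Thompson sampling with the prior $(Q^\circ)^K$.
\end{theorem}

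The density of $Q^\circ$ is at least $1-\zeta$. For $L=5$, Theorem~\ref{thm:main} therefore forces it to be unbounded.

\section{Discussion and future directions}
The Bayesian guarantee for Thompson sampling in restless bandits has no frequentist counterpart that covers all systems under a flat prior. The algorithm can settle on a wrong policy, and neither inflating the posterior by a constant nor drawing a few extra samples prevents this. For exact Thompson sampling the bad systems lie on a hypersurface. Such systems are not always unnatural: the degeneracy behind our example is that some arms start in their passive stationary distribution. A small change of the prior removes every bad system.

Our results are asymptotic. The gap between $\pi^+$ and $\pi^-$ is very small, and we make no claim that the failure is visible at practical horizons. Three questions remain.
\begin{enumerate}[leftmargin=*]
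\item The example uses different active and passive transitions and the optimal policy mapping. It does not settle the Gilbert--Elliott model, in which the two transitions agree, or the myopic and Whittle index mappings.
\item The bound \eqref{eq:good} is not uniform in $\ts$, and its exponent grows with $K$ and $L$. We do not know whether it can be improved to $\bigO(\log T)$ in expectation.
\item The prior $Q^\circ$ is explicit, but we have not studied the cost of sampling from its posterior. A simpler doubling prior would be useful.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We choose a small $\kappa>0$, then a small $p>0$, then a base system $\theta^0$, and finally $\delta_0$. In this appendix $c$ and $C$ are absolute positive constants, while $c(\kappa)$ and $C(\kappa)$ depend only on $\kappa$. Up to the end of Section~\ref{sec:wrong}, constants in $\bigO(\cdot)$ may depend on $\kappa$, $p$ and $\theta^0$, but not on $\delta$, $l$, $\beta$ or the prior.

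\subsection{Two policies}
The arms are one \textit{gate}, six \textit{workers}, and seven \textit{reserves} numbered $0,\dots,6$. A policy is \textit{canonical} if it obeys the following rules.
\begin{itemize}[leftmargin=*]
\item Every worker is pulled in rounds $1$ and $2$. In a later round it is pulled if and only if it was pulled and succeeded in the previous round. Let $D_t$ be the number of resting workers in round $t$, so that $0=D_2\le D_3\le D_4\le D_5\le6$.
\item The gate is pulled in round $1$. Under the \textit{default} schedule it is then pulled exactly in rounds $3$ and $5$. If it fails in round $1$, the policy may instead \textit{retry} it in round $2$. After a successful retry it rests in round $3$, is pulled in round $4$, and is pulled in round $5$ if and only if it fails in round $4$. After a failed retry it is pulled exactly in rounds $3$ and $5$. Let $u_t$ be the indicator that the gate is pulled in round $t$.
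\item No reserve is pulled in round $1$. In round $t\ge2$, reserve $i$ is pulled if and only if $i\le D_t-u_t$.
\end{itemize}
These rules pull exactly seven arms in every round. Let $h$ be the first-round outcome in which the gate fails and all workers succeed. Let $\pi^-$ be the canonical policy that never retries, and let $\pi^+$ be the one that retries only after $h$. Then
\begin{equation}\label{eq:gamma}
V^\theta_{\pi^+}-V^\theta_{\pi^-}=\prob_\theta(h)\,\Gamma(\omega(\theta)),
\end{equation}
where $\Gamma$ is the expected gain from retrying, given $h$. We regard $\Gamma$ as a fixed polynomial in the success probabilities of all types. Its first and second derivatives on the unit cube are bounded by an absolute constant.

Call a type \textit{common} if it can occur under these policies after a first round in which every pull succeeds. All types used by $\pi^-$ after $h$ are common. Under the default schedule, reserve $i\in\{1,\dots,5\}$ is pulled in rounds $3,4,5$ when $D_3\ge i+1$, $D_4\ge i$, $D_5\ge i+1$, respectively. A pull in round $3$ thus forces a pull in round $4$, and the types that this reserve can have are exactly
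\begin{equation}\label{eq:common}
(\emptyset,2),\quad(\emptyset,3),\quad(\emptyset,4),\quad(0,0),\quad(1,0).
\end{equation}
These are all common. The common types of reserve $0$ include $(\emptyset,1)$, $(r,0)$ and $(r,1)$ for $r\in\{0,1\}$.

A type that occurs after a retry and is not common must be one of the following:
\begin{itemize}[leftmargin=*]
\item the type $(0,0)$ of the gate;
\item a type of reserve $0$ or reserve $6$;
\item a type $(0,1)$ or $(1,1)$ of a reserve $i\in\{1,\dots,5\}$, which arises when this reserve is pulled in round $3$, rests in round $4$ and is pulled in round $5$.
\end{itemize}
Let $w_i$ be the probability of this last pattern under $\pi^+$, given $h$. Both $w_i$ and $\bar p=\prob(h)$ depend only on the parameters of the gate and the workers.

\subsection{The systems}
The first step is a system in which the two policies tie. We find it by pricing the pulls, as in the relaxation of \citet{whittle}.

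\begin{lemma}{\bf(Base system)}\label{lem:base}
For all small $\kappa$ and all $p\le1/8$ there is $\theta^0\in(0,1)^{70}$ with these properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item All five parameters of reserve $i$ equal some $q_i\in(0.45,0.55)$. The uniform distribution is doubling at the parameter of every arm.
\item The optimal policies are exactly $\pi^+$ and $\pi^-$. Retrying increases the expected number of gate pulls.
\item We have $\bar p\le2p$, $\prob(D_5=6\mid h)\le C\kappa^6$, and $w_i\ge c\kappa^5$ for $1\le i\le5$. The gate has $a_0\ge1-2\kappa^6$. Every common type has $\nu_{\pi^\pm}(\phi)\ge c(\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=1-\kappa^6$ and $b=(4a-1)/(2a^2-a+2)$. Put $\alpha=a-\frac12$ and $\gamma=b-\frac12$. Then $b<1$ and
\begin{equation}\label{eq:tie}
\gamma=\alpha(2-ab)>\alpha(2-a)>\alpha .
\end{equation}
Start with the parameters below, where $q_i=\frac12+\xi-i\sigma$.
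\begin{center}
\begin{tabular}{lccccc}\toprule
&$\rho$&$a_0$&$a_1$&$b_0$&$b_1$\\\midrule
gate&$1-p$&$a$&$1/10$&$b$&$b$\\
worker&$1-\kappa$&$2/9$&$1-\kappa$&$\kappa$&$\kappa$\\
reserve $i$&$q_i$&$q_i$&$q_i$&$q_i$&$q_i$\\\bottomrule
\end{tabular}
\end{center}
Charge $\frac12$ for each pull, which changes all policy values by the same constant. We first optimize each worker and the gate in isolation.

\textit{A worker.} Take $\kappa=0$. With belief $1$ in round $t$, pulling is strictly optimal and has net value $(6-t)/2$. Backward induction shows that resting always has value $0$, that pulling after a rest has value $-\frac12$, and that pulling in round $t\ge2$ after a failure has value
\[
-\tfrac5{18}+\tfrac29\cdot\tfrac{5-t}2=\tfrac{5-2t}{18}.
\]
This is positive for $t=2$ and negative for $t\ge3$. The canonical rule is therefore strictly optimal, and it stays so for small $\kappa>0$.

\textit{The gate.} Backward induction and \eqref{eq:tie} give the following net action values.
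\begin{center}
\begin{tabular}{ccccc}\toprule
round&rest&pull after failure&pull after rest&pull after success\\\midrule
5&$0$&$\alpha$&$\gamma$&$-2/5$\\
4&$\gamma$&$\alpha(2-a)$&$\gamma+(1-b)\alpha$&$9\alpha/10-2/5$\\
3&$\gamma+(1-b)\alpha$&$\gamma+\alpha$&$2\gamma$&$\gamma-2/5$\\
2&$2\gamma$&$\gamma+\alpha(2-ab)=2\gamma$&$2\gamma+(1-b^2)\alpha$&$<\gamma+\alpha-2/5$\\\bottomrule
\end{tabular}
\end{center}
In round $1$, pulling has value $2\gamma+\frac12-p$, which exceeds the value $2\gamma+(1-b^2)\alpha$ of resting. So the optimal rules for the gate are exactly the canonical ones. The only tie is whether to retry.

\textit{The whole system.} If $\sigma=\xi=0$, the reserves have net value zero. The net value of a policy is then at most the sum of the seven single-arm optima. Every sequence of outcomes has positive probability, so equality holds exactly when the gate and the workers follow canonical rules. Since $\Pi$ is finite, all other policies remain suboptimal after a small change of the parameters. The reserves are i.i.d., and none is observed before the decision to retry. For $\sigma>0$ it is therefore strictly best to use them in order. Hence, for small $\sigma>0$ and $|\xi|$, every optimal policy is canonical.

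Retrying changes $(\E u_2,\dots,\E u_5)$ by $(1,-a,a,-ab)$. A gate pull in round $t$ displaces reserve $D_t$, whose net reward is $\xi-\sigma D_t$. The gate is independent of the workers, so the gain from retrying after a first-round outcome $h'$ is
\[
-\xi(1-ab)-\sigma a\,\E[D_3-D_4+bD_5\mid h'].
\]
As $\kappa\to0$, a worker's contribution to this expectation tends to $0$ if it succeeded in round $1$, and to $7/9$ if it failed. For small $\kappa$ the gain is thus strictly largest at $h'=h$. Fix a small $\sigma>0$, and choose $\xi$, which is proportional to $\sigma$, so that the gain at $h$ is zero. This gives (ii).

Given $h$, each worker stops by round $5$ with probability at most $3\kappa$, which bounds $\prob(D_5=6\mid h)$. The pattern that defines $w_i$ occurs if $D_3=D_4=i$ and the gate succeeds in rounds $2$ and $4$. Hence $w_i\ge c\kappa^i$. The first round consists only of successes with probability at least $\frac12$, and the frequencies of the types afterwards are bounded below in terms of $\kappa$ alone. This gives (iii), with room to spare.

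Finally, move the gate and the workers by an arbitrarily small amount to points where the uniform distribution is doubling. Such points are dense by Lemma~\ref{lem:regular}. Adjust $\xi$ to restore the tie at $h$, which is possible because the slope in $\xi$ is nonzero. All strict inequalities persist. The uniform distribution is doubling at the reserves by Lemma~\ref{lem:iid}.
\end{proof}

We obtain $\theta^\delta$ from $\theta^0$ as follows. Put $\delta_i=\delta/w_i$, and give reserve $i\in\{1,\dots,5\}$ the parameters
\begin{equation}\label{eq:truth}
\rho=q_i,\qquad a_0=a_1=q_i+\delta_i,\qquad f(x)=q_i+\tfrac9{10}(x-q_i).
\end{equation}
Its success probabilities are then $q_i$ for the types $(\emptyset,j)$, and $q_i+(9/10)^j\delta_i$ for the types $(0,j)$ and $(1,j)$. Next, shift $q_0,\dots,q_6$ by a common amount so that
\[
\Gamma(\omega(\theta^\delta))=\delta/5 .
\]
By (ii), $\Gamma$ is affine in this shift with nonzero slope, so the shift is $\bigO(\delta)$. We continue to write $q_i$ for the shifted values.

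Although $\lambda$ has moved from $0$ to $9/10$, we have $\omega(\theta^\delta)=\omega(\theta^0)+\bigO(\delta)$. For small $\delta_0$, the systems $\theta^\delta$ lie in a compact subset of the interior and satisfy (iii). Also, there is a fixed $g>0$ such that every policy other than $\pi^\pm$ is worse than both of them by at least $g$. By \eqref{eq:gamma}, $\pi^+$ is the unique optimal policy, and $\pi^-$ loses $\bar p\delta/5$ per episode.

\subsection{The posterior prefers the wrong policy}\label{sec:wrong}
Let $\ts=\theta^\delta$. Choose $B$ as in Lemma~\ref{lem:value} for this $g$. Enlarge it so that it exceeds the constant $B$ of Lemma~\ref{lem:criterion} at $\theta^0$; the proof of that lemma shows that this constant does not depend on the prior. Put $A=\kappa^{11/2}$. We say that the \textit{quotas hold} after $l$ episodes if
\begin{equation}\label{eq:quota}
M_{\pi^+}\le\frac{A\log l}{\beta\bar p\delta^2}+1,\qquad M_\pi\le\frac{B\log l}\beta+1\quad\text{for all }\pi\ne\pi^\pm .
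\end{equation}
Below, ``$l$ is large'' means that $l$ exceeds a threshold that may depend on $\beta$ and the prior, but \textit{not on} $\delta$. If $l$ is large, $\G_l$ occurs and the quotas hold, then $M_{\pi^+}+M_{\pi^-}\ge l/2$. Consequently
\begin{equation}\label{eq:heavy}
n_\phi\ge c(\kappa)\,l\quad\text{for every common type }\phi .
\end{equation}
Write $\lambda_i$ for the value of $\lambda$ that a sample assigns to reserve $i$.

\begin{lemma}{\bf(Memory is discarded)}\label{lem:occam}
Let $\kappa$ and $\delta_0$ be small. Suppose $l$ is large, $\G_l$ occurs and the quotas hold. Under the uniform prior, the posterior probability of $|\lambda_i|\ge1/20$ is at most $l^{-0.23}$ for each $i\in\{1,\dots,5\}$.
\end{lemma}
\begin{proof}
Use the coordinates \eqref{eq:coord} with $q=q_i$. Let $W$ be the factor of the exponential in \eqref{eq:post} that belongs to this arm.

For an upper bound, keep only the common types $(0,0),(1,0),(\emptyset,2),(\emptyset,3)$. For fixed $\lambda$, their success probabilities are an affine function of $(y_\emptyset,y_0,y_1,z)$, with determinant $\pm(\lambda^2s_3-\lambda^3s_2)=\pm\lambda^2$. Pinsker's inequality, \eqref{eq:heavy} and a Gaussian integral over $\mathbb R^4$ give
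\begin{equation}\label{eq:num}
\int_{|\lambda|\ge1/20}W\le C(\kappa)(\beta l)^{-2}.
\end{equation}

For a lower bound on $\int W$, consider the region
\[
|\lambda|\le l^{-1/4},\qquad|y_\emptyset|\le1/\log l,\qquad|y_0-\delta_i|,\ |y_1-\delta_i|,\ |z|\le l^{-1/2}.
\]
It lies in the cube and has volume $32\,l^{-7/4}/\log l$. All success probabilities on it are in $[\frac14,\frac34]$. Using $\kl(x,x')\le(x-x')^2/(x'(1-x'))$ and Pinsker's inequality, we get
\[
-\log W\le6\Lambda_l+11\beta\sum_\phi n_\phi(\omega_\phi-\os_\phi)^2,
\]
where the sum is over the types of this arm. We split them into three groups.
\begin{itemize}[leftmargin=*]
\item The types in \eqref{eq:common} have errors at most $5l^{-1/2}$ and at most $5l$ pulls in total. They contribute $\bigO(1)$.
\item The types $(\emptyset,0)$ and $(\emptyset,1)$ have errors at most $2/\log l$. Neither $\pi^+$ nor $\pi^-$ uses them, so $\beta n_\phi=\bigO(\log l)$ by \eqref{eq:counts} and \eqref{eq:quota}. They also contribute $\bigO(1)$.
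\item The types $(0,j)$ and $(1,j)$ with $j\ge1$ have errors at most $\delta_i+4l^{-1/2}$. If $n$ is their total count, they contribute at most $22\beta n\delta_i^2+\bigO(1)$.
\end{itemize}
The last group has frequency $0$ under $\pi^-$ and $\bar pw_i$ under $\pi^+$. By \eqref{eq:counts} and \eqref{eq:quota},
\[
\beta n\delta_i^2\le\Big(\frac{2Aw_i}{\delta^2}+\bigO(1)\Big)\frac{\delta^2}{w_i^2}\log l\le\big(C\kappa^{1/2}+\bigO(\delta^2)\big)\log l\le\frac{\log l}{2200}
\]
for small $\kappa$ and $\delta_0$. Since $\Lambda_l\le\sqrt{\log l}$, we obtain $\int W\ge l^{-7/4-1/100-o(1)}$, uniformly in $\delta$. Dividing \eqref{eq:num} by this bound gives $l^{-0.24+o(1)}$.
\end{proof}

\begin{lemma}{\bf(Retrying needs all five arms)}\label{lem:compare}
Let $\kappa$, $p$ and $\delta_0$ be small. Suppose $l$ is large, $\G_l$ occurs, the quotas hold, and $M_{\pi^+}\ge A\log l/(\beta\bar p\delta^2)$. If $\theta$ is accurate and $|\lambda_i|<1/20$ for some $i\in\{1,\dots,5\}$, then $\Gamma(\omega(\theta))<0$.
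\end{lemma}
\begin{proof}
Write $\Delta_\phi=\omega_\phi(\theta)-\os_\phi$. Since $l\ge M_{\pi^+}$, accuracy and \eqref{eq:heavy} give
\[
|\Delta_\phi|\le\eta:=C(\kappa)\sqrt p\,\delta\quad\text{for every common type.}
\]
Let $\nu'_\phi$ be the expected number of pulls of type $\phi$ in rounds $2$ to $5$ under $\pi^+$ and $\theta^0$, given $h$. The same quantity under $\theta^\delta$ is $\nu'_\phi+\bigO(\delta)$. If $\nu'_\phi>0$ and $\delta_0$ is small, then \eqref{eq:counts} gives $n_\phi\ge A\nu'_\phi\log l/(4\beta\delta^2)$, and therefore
\begin{equation}\label{eq:rare}
|\psi_\phi(\theta)-\psi_\phi(\ts)|\le8\delta\big/\sqrt{A\nu'_\phi}.
\end{equation}
Thus $\Delta_\phi=\bigO(\delta)$ for every type that appears in $\Gamma$. Taylor's theorem gives
\[
\Gamma(\omega(\theta))=\frac\delta5+\sum_\phi\partial_\phi\Gamma\cdot\Delta_\phi+\bigO(\delta^2),
\]
where the derivatives may be evaluated at $\omega(\theta^0)$. At this point the reserves are i.i.d., and their outcomes never affect the schedule. Hence $\partial_\phi\Gamma=\nu'_\phi$ for every type of a reserve that is not common. We bound the terms of the sum in five groups.

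\textit{Common types.} These contribute at most $C\eta$.

\textit{Reserve $0$.} Its sampled values of $a_r$, $f(a_r)$ and $f(\rho)$ are within $\eta$ of $q_0$. Since $f$ is $1$-Lipschitz, $|f(q_0)-q_0|\le2\eta$, and so $|f(x)-q_0|\le|x-q_0|+2\eta$. Every type of this arm except $(\emptyset,0)$, which does not appear in $\Gamma$, has error at most $9\eta$. The contribution is at most $C\eta$.

\textit{The type $(0,0)$ of the gate.} Here $\nu'_\phi\ge1$ and $1-\os_\phi\le2\kappa^6$. By \eqref{eq:angle} and \eqref{eq:rare}, the contribution is at most $C\delta\sqrt{\kappa^6/A}+\bigO(\delta^2)=C\kappa^{1/4}\delta+\bigO(\delta^2)$.

\textit{The remaining types of reserve $6$.} This arm is pulled only if $D_5=6$, so $\nu'_\phi\le C\kappa^6$. By \eqref{eq:rare}, each type contributes at most $8\delta\sqrt{\nu'_\phi/A}\le C\kappa^{1/4}\delta$.

\textit{The types $(0,1)$ and $(1,1)$ of reserves $1,\dots,5$.} The sampled parameters of reserve $i$ satisfy the identity
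\[
f(a_r)=f^3(\rho)+\lambda_i\big(a_r-f^2(\rho)\big).
\]
The three probabilities on the right belong to common types. So $f(a_r)$ is within $3\eta$ of $q_i+\lambda_i\delta_i$, whereas its true value is $q_i+\frac9{10}\delta_i$. The two derivatives add up to $w_i$, and $w_i\delta_i=\delta$. The total contribution is at most
\[
\delta\sum_{i=1}^5\big(\lambda_i-\tfrac9{10}\big)+15\eta\le\big(4+\tfrac1{20}-\tfrac92\big)\delta+15\eta=-\tfrac9{20}\delta+15\eta .
\]

Altogether, $\Gamma(\omega(\theta))\le\big(-\frac14+C\kappa^{1/4}+C(\kappa)\sqrt p+\bigO(\delta)\big)\delta$. This is negative if we choose $\kappa$, then $p$, then $\delta_0$ small enough.
\end{proof}

\subsection{Completing the proof}
Suppose $l$ is large, $\G_l$ occurs and the quotas hold. Under the uniform prior the arms are independent in the posterior. By Lemma~\ref{lem:occam}, the event that $|\lambda_i|\ge1/20$ for all five reserves has probability at most $l^{-1.15}$. A flat prior changes this by a constant factor. Together with Lemma~\ref{lem:acc}, this shows that, with probability at least $1-l^{-1.1}$, the next sample lies in the interior, is accurate, and has $|\lambda_i|<1/20$ for some $i$.

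Consider such a sample. One of $\pi^\pm$ has been played at least $l/4\ge B\log l/\beta$ times. By Lemma~\ref{lem:value}, the sample ranks this policy above every $\pi\ne\pi^\pm$ with $M_\pi\ge B\log l/\beta$. If $M_{\pi^+}\ge A\log l/(\beta\bar p\delta^2)$, then it ranks $\pi^-$ above $\pi^+$, by Lemma~\ref{lem:compare} and \eqref{eq:gamma}. So the quotas still hold after episode $l+1$.

If the quotas hold from some episode on, then $\mathcal F$ occurs. Lemma~\ref{lem:data} and the summability of $l^{-1.1}$ now give
\begin{equation}\label{eq:forever}
\prob_{\theta^\delta}(\mathcal F)\ge\prob_{\theta^\delta}(\text{the quotas hold after }l_0\text{ episodes})-e(l_0),
\end{equation}
where $e(l_0)\to0$ as $l_0\to\infty$, uniformly in $\delta$. This is true however the policies in the first $l_0$ episodes are chosen.

\textit{Part (a).} Fix $l_0$ with $e(l_0)\le\frac12$. Consider the algorithm that plays $\pi^-$ in the first $l_0$ episodes and then follows Algorithm~\ref{alg}. By \eqref{eq:forever}, it has $\prob(\mathcal F)\ge\frac12$. The policy $\pi^-$ is uniquely optimal on a nonempty open set, as we see by slightly raising all $q_i$ in $\theta^0$. This set has positive posterior probability after each of the finitely many histories of fewer than $l_0$ episodes. The law of Algorithm~\ref{alg} therefore dominates a positive multiple of the law of the modified algorithm, and $\prob_{\theta^\delta}(\mathcal F)>0$. Each episode has nonnegative regret, so Fatou's lemma gives
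\[
\liminf_{T\to\infty}\frac{R(T;\theta^\delta)}T\ge\frac{\bar p\delta}{25}\,\prob_{\theta^\delta}(\mathcal F)>0 .
\]
With $l^{1/20}$ samples per episode, a union bound replaces $l^{-1.1}$ by $\bigO(l^{-1.05})$. This is still summable, which proves the remark after the theorem.

\textit{Part (b).} Let $\beta=1$ and $\varepsilon>0$. By Lemma~\ref{lem:base}(i), Lemma~\ref{lem:criterion} applies to $\theta^0$. Choose $l_0$ so that $e(l_0)<\varepsilon$ and so that, under $\theta^0$, the quotas of all $\pi\ne\pi^\pm$ hold after $l_0$ episodes with probability at least $1-\varepsilon$. The law of the first $l_0$ episodes depends continuously on the true success probabilities, and $\omega(\theta^\delta)\to\omega(\theta^0)$. The quota of $\pi^+$ exceeds $l_0$ once $\delta$ is small. Hence \eqref{eq:forever} gives $\liminf_{\delta\to0}\prob_{\theta^\delta}(\mathcal F)\ge1-2\varepsilon$. \qed

\section{Proofs of Lemma \ref{lem:criterion} and Theorems \ref{thm:generic} and \ref{thm:repair}}\label{app:upper}
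In this appendix, constants may depend on the true system and the prior.

\subsection{The doubling criterion}
\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Let $p_l$ be the posterior probability, after $l$ episodes, of sampling a system whose policy $\mu(\theta)$ is optimal for $\ts$. We first show that, for some $C_1$ and all large $l$,
\begin{equation}\label{eq:pl}
\Lambda_l\le\log l\quad\Longrightarrow\quad p_l\ge e^{-\Lambda_l}(\log l)^{-C_1}.
\end{equation}
Fix an arm $k$. Let $W$ be its factor of the exponential in \eqref{eq:post}, and let $\Lambda_{l,k}$ be its part of $\Lambda_l$. Take $\epsilon_\phi=(1\vee n_\phi)^{-1/2}$ and $\tau=4\sqrt{\log l}$. As in Lemma~\ref{lem:acc}, $W\le l^{-9}$ outside $\B(\tau\epsilon)$. Each $\psi_\phi$ is H\"older continuous with exponent $\frac12$, so $\B(\tau\epsilon)$ contains all parameters within $c/l$ of $\ts_k$ and has mass at least $c'l^{-5}$. Since $W\le1$, it follows that $\int W\,dQ_k\le2Q_k(\B(\tau\epsilon))$.

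Now consider a point of $\B(\epsilon/\tau)$. If $\os_\phi\in(0,1)$, Taylor's theorem and Pinsker's inequality give
\[
n_\phi\big(\kl(\hat\omega_\phi,\omega_\phi)-\kl(\hat\omega_\phi,\os_\phi)\big)\le Cn_\phi\Big(|\hat\omega_\phi-\os_\phi|\frac{\epsilon_\phi}\tau+\frac{\epsilon_\phi^2}{\tau^2}\Big)\le C\Big(\frac{\sqrt{\Lambda_l}}\tau+1\Big)=\bigO(1).
\]
If $\os_\phi\in\{0,1\}$, then $\hat\omega_\phi=\os_\phi$, and the left side is at most $-2n_\phi\log\cos(\epsilon_\phi/\tau)=\bigO(1)$. Thus $W\ge ce^{-\Lambda_{l,k}}$ on $\B(\epsilon/\tau)$. By the doubling condition with factor $\tau^2$, this set has posterior probability at least $e^{-\Lambda_{l,k}}(\log l)^{-C}$. On the product of these sets over the arms, every success probability is within $1/\tau$ of its true value. Since $\Pi$ is finite, $\mu(\theta)$ is then optimal for $\ts$ when $l$ is large. This proves \eqref{eq:pl}.

Let $\mathcal E_l$ be the event that all of the following hold:
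\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\max_{s\le l}\Lambda_s\le\log l-(C_1+3)\log\log l$;
\item \eqref{eq:counts} holds, and the sample for episode $l+1$ is accurate;
\item at least $\frac12\sum_{s<l}p_s-3\log l$ of the first $l$ episodes use an optimal policy.
\end{enumerate}
Condition (iii) fails with probability at most $l^{-3}$, by the exponential bound used for \eqref{eq:counts}. Lemmas~\ref{lem:data} and~\ref{lem:acc} then give $\prob(\mathcal E_l^c)\le(\log l)^C/l$ for large $l$. Almost surely, (i) holds for all large $l$ by the last claim of Lemma~\ref{lem:data}. By the Borel--Cantelli lemma, the same is then true of $\mathcal E_l$.

On $\mathcal E_l$, with $l$ large, \eqref{eq:pl} gives $p_s\ge(\log l)^3/l$ for $l/2\le s<l$. Some optimal policy has therefore been played at least $(\log l)^2$ times. Apply Lemma~\ref{lem:value} with $g$ equal to the smallest gap of a suboptimal policy. It shows that no suboptimal $\pi$ with $M_\pi\ge B\log l$ is chosen in episode $l+1$, where $B$ does not depend on the prior. So each suboptimal policy is played at most
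\[
B\log m+\bigO(1)+\#\{l<m:\mathcal E_l\text{ fails}\}
\]
times. The last term is almost surely bounded, and its expectation is $\bigO((\log m)^{C+1})$.
\end{proof}

\subsection{The uniform prior}
At an interior point $\vartheta^\star$, the distances $|\psi_\phi(\vartheta)-\psi_\phi(\vartheta^\star)|$ and $|\omega_\phi(\vartheta)-\omega_\phi(\vartheta^\star)|$ agree up to constant factors. In this subsection we may therefore define $\B(\epsilon)$ using $\omega$ in place of $\psi$.

\begin{lemma}{\bf(Generic arms)}\label{lem:regular}
There is a nonzero polynomial $P_L$ such that the uniform distribution is doubling at every $\vartheta^\star\in[0,1]^5$ with $P_L(\vartheta^\star)\ne0$.
\end{lemma}
\begin{proof}
For a set $S$ of types of one arm, let $F_S=(\omega_\phi)_{\phi\in S}$. This is a polynomial map. Let $d_S$ be the maximal rank of its derivative, and let $Z_S$ be the set of points of the cube where the rank is smaller. Call $\vartheta^\star$ \textit{regular} if it is interior and $F_S(\vartheta^\star)\notin F_S(Z_S)$ for every $S$.

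We use standard facts about semialgebraic sets \citep{bcr}: they are finite unions of smooth manifolds, they are closed under polynomial images and preimages, and those with empty interior lie in the zero set of a nonzero polynomial. On each manifold in $Z_S$ the map $F_S$ has rank below $d_S$, so $\dim F_S(Z_S)<d_S$. Every nonempty open set contains a point of rank $d_S$, so its image has dimension $d_S$. Hence $F_S^{-1}(F_S(Z_S))$ has empty interior. It follows that some nonzero polynomial $P_L$ vanishes at all points that are not regular.

Let $\vartheta^\star$ be regular. Number the types so that $\epsilon_1\le\epsilon_2\le\cdots$; there are finitely many possible orders. Let $d_i=d_{\{1,\dots,i\}}$ and $d_0=0$, and call $i$ a \textit{pivot} if $d_i>d_{i-1}$. We claim that, up to constant factors,
\begin{equation}\label{eq:volume}
\vol\B(\epsilon)\asymp\prod_{\text{pivots }i}(\epsilon_i\wedge1).
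\end{equation}
There are at most five pivots, so this implies the doubling condition.

For the upper bound, fix $\vartheta$ in the cube. Let $j\ge0$ be maximal such that $\omega_1,\dots,\omega_j$ take the same values at $\vartheta$ and $\vartheta^\star$. By regularity, $(\omega_1,\dots,\omega_i)$ has rank $d_i$ at $\vartheta$ for each $i\le j$. The pivots up to $j$ are thus part of a coordinate system near $\vartheta$. In a small neighborhood of $\vartheta$, the set $\B(\epsilon)$ then has volume at most $C\prod_{\text{pivots }i\le j}(\epsilon_i\wedge1)$. If $j<3L$, we shrink the neighborhood so that it meets $\B(\epsilon)$ only when $\epsilon_{j+1}\ge c$. In that case the remaining factors in \eqref{eq:volume} are bounded below. Finitely many such neighborhoods cover the cube.

For the lower bound, each map $(\omega_1,\dots,\omega_i)$ has constant rank near $\vartheta^\star$. By the constant rank theorem, each $\omega_i$ is there a smooth function of the pivots up to $i$. Complete the pivots to a coordinate system. Consider the points where each pivot $i$ is within $c(\epsilon_i\wedge1)$ of its true value and each other coordinate is within $c$. Because the radii are nondecreasing, these points lie in $\B(\epsilon)$ when $c$ is small. This proves \eqref{eq:volume}.
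\end{proof}

Theorem~\ref{thm:generic} follows from Lemmas~\ref{lem:criterion} and~\ref{lem:regular}. Lemma~\ref{lem:base} also needs one family of arms that need not be regular.

\begin{lemma}{\bf(I.i.d.\ arms)}\label{lem:iid}
The uniform distribution is doubling at $(q,q,q,q,q)$ for every $q\in(0,1)$.
\end{lemma}
\begin{proof}
For fixed $\lambda$, the expressions \eqref{eq:coord} are linear forms in $(y_\emptyset,y_0,y_1,z)$. Add the form $z$, with radius $1$. Let $S_\lambda\subset[-1,1]^4$ be the set where each form is at most its radius in absolute value. For a set $I$ of four forms, let $\epsilon_I$ be the product of their radii and $\det_I(\lambda)$ their determinant. Then
\[
\vol S_\lambda\asymp H(\lambda):=\min_I\epsilon_I/|\det\nolimits_I(\lambda)| .
\]
Indeed, $S_\lambda$ lies in the parallelepiped defined by a minimizing $I$. After each form is divided by its radius, Cramer's rule writes every form as a combination of those in $I$ with coefficients in $[-1,1]$. So $S_\lambda$ contains this parallelepiped scaled by $\frac14$.

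Let $\lambda_0=\min(q,1-q)/2$. The slice of $\B(\tau\epsilon)$ at $\lambda$ lies in $\tau S_\lambda$. For $|\lambda|\le\lambda_0$, the slice of $\B(\epsilon)$ contains $\lambda_0S_\lambda$. Therefore
\[
\vol\B(\tau\epsilon)\le C\tau^4\int_{-1}^1H,\qquad\vol\B(\epsilon)\ge c\int_{-\lambda_0}^{\lambda_0}H .
\]
If $\det_I$ is not identically zero, then $I$ contains a form for each of $y_\emptyset,y_0,y_1$. Its fourth form is either $z$ or a second form for one of these variables. Since $\lambda^is_{i'}-\lambda^{i'}s_i=\lambda^is_{i'-i}$ for $i<i'$, we get $\det_I=\pm\lambda^ns_{n'}(\lambda)$ with $n\ge0$ and $n'\ge1$. Moreover, $s_{n'}(\lambda)\ge(1+\lambda)/2$ on $[-1,1]$.

Let $H_0\ge(\min_\phi\epsilon_\phi)^4$ be the smallest $\epsilon_I$ among these sets $I$. Then $H\ge cH_0$ everywhere, and $H\le\min\{1,CH_0/(1+\lambda)\}$ for $|\lambda|\ge\lambda_0$. Hence
\[
\int_{|\lambda|\ge\lambda_0}H\le CH_0\log(e/H_0)\le C'\log(e/\min\nolimits_\phi\epsilon_\phi)\int_{-\lambda_0}^{\lambda_0}H .\qedhere
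\]
\end{proof}

\subsection{A prior that is doubling everywhere}
Mixing priors built on nets of different scales is a classical device \citep{ggv}. Here the mass added for one scale could spoil the doubling condition at another, so we define the prior by a fixed-point equation.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
For a vector $\mathbf j=(j_\phi)$ of $3L$ nonnegative integers, partition $[0,1]^5$ into cells according to the index vector $(\lfloor2^{j_\phi}\psi_\phi\rfloor)_\phi$. For an integer $i\ge0$, define a Markov kernel $\mathsf P_{\mathbf j,i}$ as follows. From $\vartheta$, choose uniformly among the cells of positive volume whose indices differ from those of $\vartheta$ by at most $2^i$ in each coordinate. Then choose a uniform point of that cell. If there is no such cell, choose a uniform point of the cube. Let $U$ be the uniform distribution, and put
\[
\mathsf P=\sum_{\mathbf j,i}v_{\mathbf j,i}\mathsf P_{\mathbf j,i},\qquad v_{\mathbf j,i}=2^{-i-1}\prod_\phi\frac1{(j_\phi+1)(j_\phi+2)},\qquad Q^\circ=(1-\zeta)\sum_{n\ge0}\zeta^nU\mathsf P^n .
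\]
The weights $v_{\mathbf j,i}$ sum to one, and each $U\mathsf P^n$ has a density. We have $Q^\circ=(1-\zeta)U+\zeta Q^\circ\mathsf P$. So $Q^\circ$ has a density of at least $1-\zeta$ and is within total variation distance $\zeta$ of $U$.

Fix any $\vartheta^\star\in[0,1]^5$, $\epsilon\in(0,1]^{3L}$ and $\tau\ge1$. Choose $\mathbf j$ and $i$ with $\epsilon_\phi/2<2^{-j_\phi}\le\epsilon_\phi$ and $2\tau+2\le2^i<4\tau+4$. There are finitely many cells, and those of positive volume have a dense union. One of them therefore has $\vartheta^\star$ in its closure, and this cell lies in $\B(\epsilon)$. Its indices differ from those of any point of $\B(\tau\epsilon)$ by at most $2\tau+2$. Consequently
\[
Q^\circ(\B(\epsilon))\ge\zeta\,v_{\mathbf j,i}\,(2^{i+1}+1)^{-3L}\,Q^\circ(\B(\tau\epsilon)).
\]
The reciprocal of the coefficient is bounded by a polynomial in $\tau$ and $\log(e/\min_\phi\epsilon_\phi)$. Thus $Q^\circ$ is doubling at every point, and Lemma~\ref{lem:criterion} applies to every system.
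\end{proof}

\end{document}
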